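# A Short Proof That the Global Category Test Cannot Be Manipulated

Claude

*Autonomous unpublished manuscript*

**Abstract**

An expert who knows nothing about a process may draw his theory at random in the hope of passing an empirical test. Olszewski and Sandroni constructed a test for infinite binary sequences, the global category test, that defeats every such strategy. The true theory passes with probability one, whereas a randomizing expert fails with probability one on all paths outside a first category set.

This paper gives a short, self-contained proof of their theorem, for the same test and with no restriction on theories or on randomization. The proof rests on one observation: on any path where the test rejects the expert's *average* theory, it rejects almost every theory that he draws. So the analysis of a randomizing expert reduces to the analysis of a single theory.

## 1. Introduction

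A test of probabilistic theories is informative only if it can be failed by someone who is trying to pass it. Suppose that an expert, Bob, announces a probability measure over infinite sequences of zeros and ones. A tester, Alice, observes one sequence and decides whether to reject. She wants Bob to pass if he has announced the true process. She also wants him to risk rejection if he knows nothing, even when he selects his announcement by lottery.

These aims are hard to reconcile. Foster and Vohra (1998) show that a suitable lottery passes the calibration test on every sequence. Shmaya (2008) extends this conclusion to Borel tests that pass the truth and use only the forecasts made along the observed sequence. Dekel and Feinberg (2006) obtain a test that cannot be manipulated, assuming the continuum hypothesis. Olszewski and Sandroni (2006, Proposition 6; 2009, Theorem 1) dispense with that assumption by means of an explicit construction, the global category test. Their theorem is the subject of this paper.

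The original proof compares the acceptance sets of different theories. It chooses a triply indexed family of quantiles for the lengths of the cylinders used by the test, discards the theories that exceed them, and fits the remaining acceptance sets into a common first category set. It then appeals to a result of Dekel and Feinberg to pass from paths to data generating processes. The 2009 article follows the same plan, and Sandroni and Shmaya (2014) rely on that argument. Pomatto, Al-Najjar and Sandroni (2014, Theorem 3) give a brief argument, based on a single cylinder, for a different statement, in which theories are nonatomic and lotteries have finite support.

The proof given here needs no quantiles and no common set. The test can be described by a p-value that is an infimum of linear functions of the theory, and hence is concave. Concavity says that Bob's expected p-value is at most the p-value of his average theory. When the latter is zero, Bob is rejected almost surely. This one inequality replaces the main construction of the original proof. It also identifies a set of paths on which Bob fails: the rejection set of his average theory.

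Several ingredients are borrowed. The test, the bound on its type I error, and the smallness of each acceptance set are due to Olszewski and Sandroni. The passage from paths to processes is due to Dekel and Feinberg. All of these are proved below. Averaging combined with Markov's inequality is a familiar device, and Stewart (2011) and Pomatto (2021) test experts by likelihood ratios against mixtures of theories. The closest analogue of the main observation that I know is in algorithmic randomness, where a sequence that is nonrandom for a mixture of two computable measures is nonrandom for each of them (see Bienvenu et al. (2011), Section 9.1). The p-value below also resembles their formula for randomness deficiency (Theorem 2.22). What I have not found elsewhere is that the global category test has this concave form, and that its nonmanipulability follows from it.

Section 2 gives the definitions. Section 3 states the theorem and explains the idea of the proof. Section 4 treats rejection in finite time. Section 5 concludes, and Section 6 contains the proofs.

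## 2. Empirical Tests

Let $\Omega=\{0,1\}^\infty$ be the set of *paths*, with the product topology and its Borel $\sigma$-algebra $\Im$. Write $s\mid t$ for the first $t$ outcomes of $s$, and $C(s\mid t)$ for the *cylinder* of all paths that begin with these outcomes.

A *theory* is a probability measure on $(\Omega,\Im)$. The set $\Delta(\Omega)$ of theories carries the weak\*-topology and its Borel $\sigma$-algebra. A *random generator of theories* is a probability measure $\zeta$ on $\Delta(\Omega)$. In either space, a set is of *first category* if it is covered by countably many closed sets with empty interior.

**Definition 1.** *A test is a function $T:\Omega\times\Delta(\Omega)\to\{0,1\}$, where $0$ means rejection. It does not reject the truth with probability $1-\varepsilon$ if $P\{s: T(s,P)=0\}\le\varepsilon$ for every theory $P$.*

**Definition 2.** *The revelation set of a generator $\zeta$ is*
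$$R^0_\zeta=\big\{s\in\Omega:\ \zeta\{P: T(s,P)=0\}=1\big\}.$$
*A test cannot be manipulated if $R^0_\zeta$ is non-empty for every $\zeta$.*

So, whichever lottery Bob uses against such a test, some path rejects him almost surely.

**Definition 3.** *The average theory of a generator $\zeta$ is the probability measure $\bar P$ given by*
$$\bar P(A)=\int P(A)\,d\zeta(P),\qquad A\in\Im .$$

## 3. The Global Category Test

Fix any countable dense set $S=\{s^1,s^2,\dots\}\subset\Omega$. For $i,t\ge1$, let
$$D_{i,t}=C(s^i\mid t)-\{s^i\}.$$
These sets are open. For fixed $i$ they decrease to the empty set, so $P(D_{i,t})\to0$ as $t\to\infty$ for every theory $P$. For $k\geq 1$, let $t(i,k,P)$ be the least $t$ with $P(D_{i,t})\le 2^{-k-i}$.

The *global category test* $\hat T$ of Olszewski and Sandroni rejects $P$ exactly on the set
$$B_P=\Big(\bigcap_{k\ge1}\ \bigcup_{i\ge1} C\big(s^i\mid t(i,k,P)\big)\Big)-S .$$
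Let $\hat R^0_\zeta$ denote its revelation sets.

**Proposition 1.** *The test $\hat T$ does not reject the truth with probability one. Moreover, for every random generator of theories $\zeta$, with average theory $\bar P$:*

*(a) $B_{\bar P}\subseteq \hat R^0_\zeta$;*

*(b) the complement of $\hat R^0_\zeta$ is of first category, and $\hat R^0_\zeta$ is non-empty, so $\hat T$ cannot be manipulated;*

*(c) $Q(\hat R^0_\zeta)=1$ for every $Q\in\Delta(\Omega)$ outside a first category set.*

Without part (a), this is Proposition 6 of Olszewski and Sandroni (2006) together with Theorem 1 of their 2009 article. Part (a) is the addition that shortens the proof.

### 3.1. Intuition of Proposition 1

Define
$$p(s,P)=\inf\big\{\,2^i\,P(D_{i,t})\ :\ (i,t)\text{ such that } s\in D_{i,t}\big\},\tag{3.1}$$
with $\inf\emptyset=\infty$. This number is small when the observed path lies in one of the sets $D_{i,t}$ that the theory considers very unlikely. Outside $S$, the test rejects $P$ exactly when $p(s,P)=0$.

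The list of sets consulted in (3.1) depends on the path but not on the theory. Suppose that the average theory assigns very little probability to a set on this list. Probabilities are non-negative, so most of the theories that Bob draws must assign little probability to that same set. Hence evidence against the average theory is evidence against the theories drawn.

Small acceptance sets would not be enough by themselves. Olszewski and Sandroni (2006, Proposition 5) exhibit a test whose acceptance sets are all of first category and which an ignorant expert can pass with arbitrarily high probability. Part (a) is the property that rules this out for $\hat T$.

## 4. Rejection in Finite Time

A *rejection test* is one whose rejection sets are unions of cylinders, so that every rejection is based on finitely many observations. Formula (3.1) supplies such a test directly. Given $\varepsilon\in(0,1)$, let $T^\varepsilon$ reject $P$ on $s$ if and only if $p(s,P)<\varepsilon$.

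**Proposition 2.** *The test $T^\varepsilon$ is a rejection test and does not reject the truth with probability $1-\varepsilon$. Its revelation sets contain those of $\hat T$, and so satisfy (b) and (c).*

*Moreover, fix a generator $\zeta$ and $\delta\in(0,1)$. For every path $s$ in the open and dense set $\{s:p(s,\bar P)<\varepsilon\delta\}$, there are a period $m$ and a set of theories of $\zeta$-probability at least $1-\delta$, all of which $T^\varepsilon$ rejects on every path in $C(s\mid m)$.*

The first part is an explicit version of Corollary 1 in Olszewski and Sandroni (2006). The second part describes finite histories that expose Bob. The period $m$ depends on $\zeta$, as it must in view of their Proposition 7 on delaying rejection.

## 5. Conclusion

Against the global category test, a lottery over theories fails almost surely wherever its average fails. The average is itself a theory, and every theory is rejected on a topologically large set of paths. This is why the test cannot be manipulated.

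## 6. Proofs

All the sets and functions used below are measurable, for routine reasons. If $F$ is a finite union of cylinders, its indicator is continuous, and so is $P\mapsto P(F)$. By the monotone class theorem, $P\mapsto P(A)$ is then Borel for every $A\in\Im$. So $\bar P$ is well defined, and it is countably additive by monotone convergence. The function $p$ is jointly measurable, as a countable infimum. By (6.1) below, $\hat T$ is jointly measurable, as is $T^\varepsilon$. By Tonelli's theorem, their revelation sets belong to $\Im$.

**Proof of Proposition 1.**

*Step 1: The test in terms of $p$.* Let $s\notin S$. The sets $D_{i,t}$ decrease in $t$. Therefore $s\in C(s^i\mid t(i,k,P))$ if and only if some $t$ satisfies $s\in D_{i,t}$ and $2^iP(D_{i,t})\le2^{-k}$. It follows that $s\in B_P$ if and only if, for every $k$, some term in (3.1) is at most $2^{-k}$. That is,
$$B_P=\{s\notin S:\ p(s,P)=0\}.\tag{6.1}$$

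*Step 2: A single theory.* Fix $P$ and $\varepsilon>0$. Let $\tau_i$ be the least $t$ with $P(D_{i,t})<\varepsilon2^{-i}$. Then
$$U_\varepsilon(P)\equiv\{s:p(s,P)<\varepsilon\}=\bigcup_{i\ge1}D_{i,\tau_i}.$$
This set is open, and its $P$-probability is at most $\sum_i\varepsilon2^{-i}=\varepsilon$. It is dense because each $s^i$ is a limit of points of $D_{i,\tau_i}$. By (6.1),
$$B_P=\bigcap_{n\ge1}U_{1/n}(P)\ \cap\ \bigcap_{i\ge1}\big(\Omega-\{s^i\}\big).$$
Hence $P(B_P)=0$, which is the first assertion, and $B_P$ is a countable intersection of open dense sets.

*Step 3: A lottery over theories.* If $s\in D_{i,t}$, then $p(s,P)\le2^iP(D_{i,t})$ for every $P$. Integrating with respect to $\zeta$, and then taking the infimum over such pairs $(i,t)$, gives
$$\int p(s,P)\,d\zeta(P)\ \le\ p(s,\bar P).\tag{6.2}$$
If $s\in B_{\bar P}$, then $s\notin S$ and the right-hand side is zero. So $p(s,P)=0$, and hence $s\in B_P$, for $\zeta$-almost every $P$. This proves (a). Step 2 applied to $\bar P$, together with Baire's theorem in the compact metric space $\Omega$, now proves (b).

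*Step 4: From paths to processes.* Let $V\subseteq\Omega$ be open and dense, and let $n\ge1$. We check that
$$W(V,n)=\{Q\in\Delta(\Omega):\ Q(V)>1-1/n\}$$
is open and dense.

It is open because $Q(V)$ is the supremum of the continuous functions $Q\mapsto Q(F)$, where $F$ ranges over the finite unions of cylinders contained in $V$. For density, take any $Q$, and form $Q_m$ by moving the mass of each cylinder of length $m$ to one point of $V$ in that cylinder. Then $Q_m(V)=1$, and $Q_m\to Q$ because continuous functions on $\Omega$ are uniformly continuous.

By Step 2, $B_{\bar P}=\bigcap_jV_j$ for countably many open dense sets $V_j$. The complement of $\bigcap_{j,n}W(V_j,n)$ is of first category, and every $Q$ in this intersection has $Q(B_{\bar P})=1$. By (a), this proves (c). ∎

**Proof of Proposition 2.** The rejection set of $P$ is $U_\varepsilon(P)$. By Step 2, it is open, has $P$-probability at most $\varepsilon$, and contains $B_P$. This gives the first part.

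The set $U_{\varepsilon\delta}(\bar P)$ is open and dense, again by Step 2. Given $s$ in it, choose $(i,t)$ with $s\in D_{i,t}$ and $2^i\bar P(D_{i,t})<\varepsilon\delta$. Since $D_{i,t}$ is open, it contains $C(s\mid m)$ for some $m$. By Markov's inequality,
$$\zeta\{P:\ 2^iP(D_{i,t})\ge\varepsilon\}\ \le\ \frac{2^i\bar P(D_{i,t})}{\varepsilon}\ <\ \delta .$$
Every other theory $P$ has $p(s',P)<\varepsilon$ for all $s'\in C(s\mid m)$. ∎
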